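# WHICH FAMILIES OF SUPPORTS CAN ORTHOGONAL MATCHING PURSUIT RECOVER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The supports that Orthogonal Matching Pursuit (OMP) recovers on a given dictionary need not be closed under taking subsets. We ask which families they can form. There are two laws: the family is closed under intersection, and if the dictionary is overcomplete, some probability distribution on the atoms gives every member a mass below one half. We prove the converse for families whose Venn diagram has large regions. Any such family that obeys both laws is, together with the singletons, the exact list of supports recovered on some normalized dictionary. With $n$ regions, the region size needed is $2^{n/2}$ up to a polynomial factor. We also characterize the partial orders formed by recovered supports, show that $2^{\Theta(N^3)}$ families occur on $N$ real atoms, and find every intersection-closed pattern inside a nearly orthonormal dictionary.

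***Index Terms*—** Sparsity, Orthogonal Matching Pursuit, Exact Recovery Condition, Basis Pursuit, Closure systems

## 1. INTRODUCTION

Orthogonal Matching Pursuit (OMP) [1] decomposes a signal by repeatedly selecting the atom most correlated with the residual. Tropp's Exact Recovery Condition (ERC) decides whether it succeeds on all the signals carried by a given support [2]. Every dictionary therefore determines a family of recoverable supports.

Mailhé, Sturm and Plumbley found that this family has an unusual shape [3]. A recoverable support can contain one that is not recoverable. Yet if all supports of size $s$ are recoverable, so are all smaller ones, and $s$ is less than half the spark. This raises an inverse question. Given a list of supports, is there a dictionary on which OMP recovers those supports and no others?

Our main result, Theorem 5, answers it when the regions of the Venn diagram of the list are large enough. There are then exactly two obstructions, and each generalizes one of the two positive results above. Theorem 9 shows that our bound on the region size is optimal up to a factor polynomial in the number of regions.

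Section 2 recalls earlier work and Section 3 derives the two laws. Section 4 proves their converse, and Section 5 examines small regions and incoherent dictionaries.

## 2. STATE OF THE ART

A dictionary $\mathbf\Phi=(\boldsymbol\varphi_k)_{1\le k\le N}$ consists of $N$ real atoms of unit norm spanning a space of dimension $M$. It is overcomplete if $M<N$. A support $\Gamma\subseteq[1,N]$ is *recoverable* if $\mathbf\Phi_\Gamma$ has full column rank and

$$\|\mathbf\Phi_\Gamma^\dagger\boldsymbol\varphi_j\|_1<1\quad\text{for all }j\notin\Gamma.\tag{ERC}$$

We write $\mathcal R(\mathbf\Phi)$ for the family of recoverable supports. It contains $\emptyset$, and it contains all singletons when no two atoms are parallel. It contains $[1,N]$ exactly when $M=N$.

### 2.1. Recovery of one support

**Theorem 1** (Greedy selection [2], [4, Sec. 3.2])**.** *A support $\Gamma$ is recoverable if and only if, for every nonzero $\mathbf x$ supported in $\Gamma$, the signal $\mathbf y=\mathbf{\Phi x}$ is nonzero and all maximizers of $k\mapsto|\langle\mathbf y,\boldsymbol\varphi_k\rangle|$ lie in $\Gamma$.*

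Equivalently, however ties are broken, OMP returns every such $\mathbf x$ without selecting an atom outside $\Gamma$. The other algorithms of the General MP class then also stay inside $\Gamma$ [5].

We say that Basis Pursuit (BP) recovers $\Gamma$ if every $\mathbf x$ supported in $\Gamma$ is the unique representation of $\mathbf{\Phi x}$ with least $\ell_1$ norm.

**Theorem 2** (Null space property [4, Thm. 4.4])**.** *BP recovers $\Gamma$ if and only if $\|\mathbf x_\Gamma\|_1<\frac12\|\mathbf x\|_1$ for all nonzero $\mathbf x\in\ker\mathbf\Phi$.*

### 2.2. Families of supports

The closest work is [3], described above. Soussen et al. refine the ERC to later iterations [6]. Elvira et al. give sufficient conditions for OMP to recover all subsets of a support in a continuous dictionary [7]. For BP, Kruschel and Lorenz study the partial order of recoverable signed supports [8], and Kaba et al. describe the simplicial complex of recovered supports [9]. These descriptions start from a given dictionary. We know of no earlier characterization of the families that occur for OMP.

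Our counting arguments use the following bound.

**Theorem 3** (Sign patterns [10, 11])**.** *There is an absolute constant $C$ such that $m$ real polynomials of degree at most $d\geq1$ in $k$ variables take at most $(Cmd)^k$ sign vectors in $\{-,0,+\}^m$.*

## 3. TWO LAWS OF RECOVERY

For a probability vector $w$, let $w(\Gamma)=\sum_{k\in\Gamma}w_k$.

**Theorem 4** (Intersection and weight laws)**.** *The family $\mathcal R(\mathbf\Phi)$ is closed under intersection. If $\mathbf\Phi$ is overcomplete, there is a probability vector $w$ such that $w(\Gamma)<1/2$ for all $\Gamma\in\mathcal R(\mathbf\Phi)$.*

*Proof.* Let $\Gamma$ and $\Gamma'$ be recoverable, and let $\mathbf x\ne\mathbf0$ be supported in $\Gamma\cap\Gamma'$. By Theorem 1, $\mathbf{\Phi x}\neq\mathbf 0$ and its best correlated atoms lie in both supports. Hence $\Gamma\cap\Gamma'$ is recoverable.

Now let $\mathbf x\neq\mathbf0$ be in $\ker\mathbf\Phi$ and let $\Gamma$ be recoverable. Then $\mathbf x$ is not supported in $\Gamma$, and $\mathbf x_\Gamma=-\sum_{j\notin\Gamma}x_j\mathbf\Phi_\Gamma^\dagger\boldsymbol\varphi_j$. So $\|\mathbf x_\Gamma\|_1<\sum_{j\notin\Gamma}|x_j|$, and we take $w_k=|x_k|/\|\mathbf x\|_1$. □

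The second argument is the known proof that the ERC implies recovery by BP [2].

The first law implies the global nestedness of [3]: for $s<N$, every support with fewer than $s$ atoms is an intersection of supports of size $s$. The second law, with $w$ taken from a sparsest null vector, implies the bound $s<\operatorname{spark}(\mathbf\Phi)/2$.

## 4. PRESCRIBING THE RECOVERABLE SUPPORTS

### 4.1. Regions and separating systems

**Definition 4.1** (Blow-up)**.** *Let $X_1,\dots,X_n$ be a partition of $[1,N]$ into* regions*. Put $V=[1,n]$ and $X_S=\bigcup_{u\in S}X_u$ for $S\subseteq V$. For a family $\mathcal F$ of subsets of $V$, the* blow-up *$\mathcal F^X$ consists of the supports $X_S$ with $S\in\mathcal F$ and of all singletons of $[1,N]$.*

Every list of supports, once the singletons are added, is a blow-up over the regions of its Venn diagram. In this section we always assume $\emptyset\in\mathcal F$, and we set

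$$P=n\min\{\operatorname{card}(\mathcal F),\,2^{\lceil n/2\rceil}\}.\tag{1}$$

We first solve a relaxed problem, in which the vectors need not be normalized and only unions of regions matter.

**Definition 4.2** (Separating system)**.** *A* system *is a finite list of vectors, each with a label in $V$. Let $\mathbf Z_S$ be the matrix of the vectors labeled in $S$, and let $h_S(\mathbf z)=\|\mathbf Z_S^\dagger\mathbf z\|_1$. The system* separates *$\mathcal F$ if, for every $S\subsetneq V$:*

- *$\mathbf Z_S$ has full column rank;*
- *if $S\in\mathcal F$, then $h_S(\mathbf z)<1$ for all $\mathbf z$ labeled outside $S$;*
- *if $S\notin\mathcal F$, then $h_S(\mathbf z)>1$ for some $\mathbf z$ labeled outside $S$.*

Below, each newly introduced vector named $\mathbf e$ is a unit vector orthogonal to all earlier vectors.

### 4.2. Construction of the dictionary

The first lemma uses two classical ideas. One is to describe an intersection-closed family by implications [12]. The other is to split the variables into two halves, as in the synthesis of threshold circuits [13].

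**Lemma 1** (Independent systems)**.** *If $\mathcal F$ is closed under intersection, it is separated by a linearly independent system with between $1$ and $2P+1$ vectors per label.*

*Proof.* **Rules.** Let $\operatorname{cl}(A)$ be the smallest member of $\mathcal F\cup\{V\}$ containing $A$. A *rule* is a pair $(A,v)$ where $A=T\cup\{u\}$ for some $T\in\mathcal F$ and $u\notin T$, and $v\in\operatorname{cl}(A)\setminus A$. A set $S$ *violates* the rule if $A\subseteq S$ and $v\notin S$.

Members of $\mathcal F\cup\{V\}$ violate no rule. Conversely, suppose that $S$ violates no rule, and let $T$ be a maximal member of $\mathcal F\cup\{V\}$ contained in $S$. Any $u\in S\setminus T$ would give $\operatorname{cl}(T\cup\{u\})\subseteq S$, contradicting maximality. Hence $S=T$.

Split the set $A$ of each rule as $A=A^-\cup A^+$, with

$$A^-=\{u\in A:u\le n/2\}\cup\{\max A\},\qquad A^+=\{u\in A:u>n/2\}\cup\{\max A\}.$$

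There are at most $P$ different sets $A^-$ and at most $P$ different sets $A^+$.

The system has three kinds of vectors. They depend on small parameters $\lambda,\delta>0$ and large parameters $K,K'$, chosen in the order $\lambda,\delta,K,K'$.

**Markers.** For each $u\in V$, take a vector $\mathbf e_u$ with label $u$.

**Detectors.** For each set $B$ of the form $A^+$, let $b=\max B$. Take the vector $\mathbf e_B$ with label $b$, and for each $u\in B\setminus\{b\}$ the vector $(1-\delta)\mathbf e_B+K\mathbf e_{B,u}$ with label $u$. Define also an auxiliary vector, not in the system:

$$\mathbf t_B=(|B|-2)\mathbf e_B+K\sum_{u\in B\setminus\{b\}}\mathbf e_{B,u}.$$

Let $h^0_S$ denote $h_S$ computed with the markers and detectors only. These vectors form mutually orthogonal groups, whose contributions to $h_S^0$ add up. A marker labeled outside $S$ has $h_S^0=0$.

Suppose that $b\in S$. Every detector of $B$ labeled outside $S$ then has $h_S^0=1-\delta$. Put $k=|B\cap S|-1$. The projection of $\mathbf t_B$ has coefficient $|B|-2-(1-\delta)k$ on $\mathbf e_B$ and coefficient $1$ on the other $k$ available detectors. Therefore

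$$h_S^0(\mathbf t_B)=k+\big||B|-2-(1-\delta)k\big|=\begin{cases}|B|+O(\delta),&B\subseteq S,\\ |B|-2+O(\delta),&B\not\subseteq S.\end{cases}\tag{2}$$

Suppose that $b\notin S$. As $K\to\infty$, $h_S^0$ tends to $0$ on the detectors of $B$ labeled outside $S$, and $h_S^0(\mathbf t_B)\to|B\cap S|$.

In both cases we may thus assume that $h_S^0(\mathbf t_B)\le n+1$, and that $h_S^0<1$ on every marker and detector labeled outside $S$.

**Witnesses.** Group the rules $(A,v)$ by the value $(R,v)=(A^-,v)$. For one group, let $\mathcal B$ be the collection of its sets $A^+$. They all have the same maximum as $R$. Take one vector with label $v$:

$$\mathbf z_{R,v}=\frac{1-\kappa}{|R|}\sum_{u\in R}\mathbf e_u+\lambda\sum_{B\in\mathcal B}\mathbf t_B+K'\mathbf e'_{R,v},\qquad\kappa=\lambda\Big(1+\sum_{B\in\mathcal B}(|B|-2)\Big).$$

If $R\not\subseteq S$, then $h^0_S(\mathbf z_{R,v})\le1-1/n+O(\lambda)<1$. If $R\subseteq S$, then (2) applies to every $B\in\mathcal B$ and gives

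$$h_S^0(\mathbf z_{R,v})=1+\lambda\big(2\operatorname{card}\{B\in\mathcal B:B\subseteq S\}-1+O(\delta)\big).$$

So for $v\notin S$, the value $h_S^0(\mathbf z_{R,v})$ is above $1$ if $S$ violates a rule of the group, and below $1$ otherwise.

It remains to include the witnesses among the columns of $\mathbf Z_S$. Let $\mathbf z$ be labeled outside $S$. Its term in $K'$, if any, is orthogonal to $\mathbf Z_S$ and can be dropped. In the least squares fit of $\mathbf z$, a coefficient $c$ on a witness adds $K'^2c^2$ to the squared error, while the optimal error is bounded independently of $K'$. These coefficients therefore tend to $0$, and $h_S(\mathbf z)\to h^0_S(\mathbf z)$ as $K'\to\infty$. All the strict inequalities are preserved.

The system is triangular with respect to the orthonormal vectors introduced, so it is independent. Each label carries one marker, at most $P$ detectors and at most $P$ witnesses. □

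The weight law is what allows us to add a linear dependency. We use a weighted form of the regular simplex, the standard example for the sharpness of coherence bounds [14].

**Lemma 2** (Adding a dependency)**.** *Let $w$ be a positive probability vector on $V$ with $w(S)<1/2$ for all $S\in\mathcal F$. To any system separating $\mathcal F$ one can append one vector $\mathbf s_u$ per label, orthogonal to the old vectors, so that the system still separates $\mathcal F$ and the only new linear relation is $\sum_uw_u\mathbf s_u=\mathbf0$.*

*Proof.* With new orthonormal vectors, let $\mathbf s_u=\mathbf e''_u/\sqrt{w_u}-\sum_v\sqrt{w_v}\,\mathbf e''_v$. These vectors have rank $n-1$ and satisfy the stated relation, so every proper subfamily is independent.

We have $\|\mathbf s_u\|_2^2=1/w_u-1$ and $\langle\mathbf s_u,\mathbf s_v\rangle=-1$ for $u\ne v$. The normal equations show that, for $v\notin S$, the projection of $\mathbf s_v$ on $(\mathbf s_u)_{u\in S}$ is

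$$-\frac1{1-w(S)}\sum_{u\in S}w_u\mathbf s_u.$$

Hence $h_S(\mathbf s_v)=w(S)/(1-w(S))$, which is below $1$ for $S\in\mathcal F$. The values of $h_S$ on the old vectors do not change. □

The last step normalizes the vectors. It also makes the ERC fail on every support of two or more atoms that is not a union of regions.

**Lemma 3** (From systems to dictionaries)**.** *Suppose that a system with between $1$ and $\ell$ vectors per label separates $\mathcal F$, and that every region has at least $2\ell+3$ atoms. Then there is a dictionary $\mathbf\Phi$, whose kernel has the same dimension as that of the system, such that $\mathcal R(\mathbf\Phi)$ and $\mathcal F^X$ contain the same proper subsets of $[1,N]$.*

*Proof.* **The atoms.** Reserve three indices $a_u,b_u,b_u'$ in each region $X_u$. Give two further indices $k^+,k^-$ of $X_u$ to each vector $\mathbf z$ with label $u$, and set $\boldsymbol\zeta_{k^\pm}=\mathbf e_{\mathbf z}\pm\mathbf z$. Set $\boldsymbol\zeta_{a_u}=\boldsymbol\zeta_{b_u}=\mathbf0$. For all remaining indices $k$, including $b'_u$, let $\boldsymbol\zeta_k$ be a new orthonormal vector.

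Fix a small $\sigma\in(0,1/4)$. Orthogonally to all the $\boldsymbol\zeta_k$, choose unit vectors $\mathbf f_u,\mathbf g_u$ with $\langle\mathbf g_u,\mathbf g_v\rangle=\sigma$ for $u\neq v$ and with all other pairs orthogonal. Give the indices of $X_u$ distinct angles:

$$\theta_{a_u}=\frac\pi4,\qquad\theta_{b_u}=-\frac\pi4,\qquad\theta_{b'_u}=-\frac\pi4+\frac\sigma{10},\qquad\theta_k\in\Big[\frac\pi4-\frac\sigma{10},\frac\pi4\Big)\ \text{ otherwise.}$$

For $k\in X_u$ and a small $\eta>0$, to be chosen last, define

$$\mathbf p_k=\cos\theta_k\,\mathbf f_u+\sin\theta_k\,\mathbf g_u,\qquad\boldsymbol\varphi_k=\nu_k\mathbf p_k+\eta\boldsymbol\zeta_k,\qquad\nu_k=\sqrt{1-\eta^2\|\boldsymbol\zeta_k\|_2^2}.$$

These atoms have unit norm and no two are parallel, so all singletons are recoverable.

**Unions of regions.** The atoms $a_u$ and $b_u$ span the plane $\Pi_u=\operatorname{span}(\mathbf f_u,\mathbf g_u)$. The span of $\mathbf\Phi_{X_S}$ is thus the orthogonal sum of $\bigoplus_{u\in S}\Pi_u$ and the span of the $\boldsymbol\zeta_k$ with $k\in X_S$. It follows that $\mathbf\Phi_{X_S}$ and $\mathbf Z_S$ have kernels of the same dimension.

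Let $S\subsetneq V$ and $j\notin X_S$. Write the projection of $\boldsymbol\zeta_j$ on this span as $\sum_{k\in X_S}c_k\boldsymbol\zeta_k$, with $c_{a_u}=c_{b_u}=0$. Each system vector equals $(\boldsymbol\zeta_{k^+}-\boldsymbol\zeta_{k^-})/2$ for its two indices, so the nonzero coefficients come in pairs $c_{k^+}=-c_{k^-}$. Moreover $\|\mathbf c\|_1=h_S(\mathbf z)$ if $j$ is an index of the system vector $\mathbf z$, and $\mathbf c=\mathbf0$ if $j$ belongs to no system vector.

Let $\mathbf p_j^S$ be the projection of $\mathbf p_j$ on $\bigoplus_{u\in S}\Pi_u$. It has norm $O(\sigma)$. The projection of $\boldsymbol\varphi_j$ on the span of $\mathbf\Phi_{X_S}$ is

$$\sum_kc_k\boldsymbol\varphi_k+\Big(\nu_j\mathbf p_j^S-\sum_kc_k\nu_k\mathbf p_k\Big).$$

By the pairing of the $c_k$, the vector in parentheses has norm $O(\sigma+\eta^2)$. It is a combination of the atoms $a_u,b_u$ with $u\in S$, whose Gram matrix is $\mathbf I+O(\sigma)$. Hence

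$$\|\mathbf\Phi_{X_S}^\dagger\boldsymbol\varphi_j\|_1=\|\mathbf c\|_1+O(\sigma+\eta^2),$$

with constants that depend only on the system. For small $\sigma$ and $\eta$, the support $X_S$ is recoverable exactly when $S\in\mathcal F$.

**All other supports.** We establish two facts for the limit atoms $\mathbf p_k$.

(a) *For $i\in X_u$ and $j\notin X_u$, some combination of atoms $i$ and $j$ has all its best correlated atoms in $X_u\setminus\{i\}$.*

Choose $i'\in X_u$ such that $\Delta=|\theta_{i'}-\theta_i|$ lies in $(0,\sigma/10]$. Let $\mathbf y=\mathbf p_i\pm\frac12\mathbf p_j$. We have $|\sin\theta_j|\ge1/2$ and $|\sin\theta_{i'}-\sin\theta_i|\ge\Delta/2$. For the appropriate sign,

$$\langle\mathbf y,\mathbf p_{i'}\rangle-\langle\mathbf y,\mathbf p_i\rangle=\cos\Delta-1\pm\frac\sigma2\sin\theta_j(\sin\theta_{i'}-\sin\theta_i)\ge-\frac{\Delta^2}2+\frac{\sigma\Delta}8>0.$$

Also $\langle\mathbf y,\mathbf p_i\rangle\ge1-\sigma$, whereas $|\langle\mathbf y,\mathbf p_k\rangle|\le\sigma+1/2<1-\sigma$ for $k\notin X_u$. This proves (a).

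(b) *For distinct $i,i'\in X_u$ and any $k\in X_u$, some combination of atoms $i$ and $i'$ has $k$ as its only best correlated atom.*

Indeed $\mathbf p_i$ and $\mathbf p_{i'}$ span $\Pi_u$, so we can take $\mathbf y=\mathbf p_k$.

These facts amount to finitely many strict inequalities. With the same coefficients, they hold for the atoms $\boldsymbol\varphi_k$ when $\eta$ is small. Now let $\Gamma$ be a recoverable support that has at least two atoms and meets $X_u$. By Theorem 1 and (a), it contains two atoms of $X_u$. By Theorem 1 and (b), it contains all of $X_u$. So $\Gamma$ is a union of regions. □

### 4.3. Results for OMP and BP

**Theorem 5** (Completeness of the two laws)**.** *Let $\emptyset\in\mathcal F$, and let every region have at least $4P+7$ atoms, with $P$ as in (1). There is a dictionary with $\mathcal R(\mathbf\Phi)=\mathcal F^X$ if and only if:*

1. *$\mathcal F$ is closed under intersection, and*
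2. *either $V\in\mathcal F$, or some probability vector $w$ on $V$ has $w(S)<1/2$ for all $S\in\mathcal F$.*

*The dictionary is a basis if $V\in\mathcal F$. Otherwise it can be chosen with $N=M+1$.*

*Proof.* Necessity follows from Theorem 4. The set $X_S\cap X_T=X_{S\cap T}$ is never a singleton, which gives condition 1. If $V\notin\mathcal F$, then $\mathbf\Phi$ is overcomplete, and summing the weights over each region gives condition 2.

For sufficiency, take the system of Lemma 1. If $V\notin\mathcal F$, perturb $w$ to make it positive and apply Lemma 2. Then apply Lemma 3 with $\ell=2P+2$. The kernel of $\mathbf\Phi$ has dimension $0$ if $V\in\mathcal F$ and $1$ otherwise, so $[1,N]$ is recoverable exactly when $V\in\mathcal F$. □

The proof of Theorem 4 also works over $\mathbb C$, so complex dictionaries obey the same characterization.

As an example, take $n=2$ and $\mathcal F=\{\emptyset,\{1\}\}$. For any $\Gamma$ with $23\le\operatorname{card}(\Gamma)\le N-23$, we obtain an overcomplete dictionary on which $\Gamma$ is the *only* recoverable support with more than one atom. More generally, we can describe all possible inclusion orders.

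**Theorem 6** (Inclusion orders)**.** *A finite partially ordered set $Q$ is isomorphic to the set of recoverable supports of size at least $2$ of some overcomplete dictionary if and only if any two elements of $Q$ with a common lower bound have a greatest one.*

*Proof.* Necessity is the intersection law. Conversely, let $V=Q\cup\{*\}$, and let $\mathcal F$ consist of $\emptyset$ and the sets $\{u\in Q:u\le v\}$ for $v\in Q$. The hypothesis makes $\mathcal F$ closed under intersection. Apply Theorem 5 with $w$ concentrated on $*$. □

The authors of [3] close by suggesting a study of the links with $\ell_1$ minimization. On unions of large regions, the only link between the two families is the known inclusion.

**Theorem 7** (Joint prescription for OMP and BP)**.** *Let $\mathcal F$ contain $\emptyset$ and be closed under intersection. Let $\mathcal K$ be a family of proper subsets of $V$, and let every region have at least $4P+2^{n+1}+5$ atoms. The following are equivalent:*

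1. *There is a dictionary with $\mathcal R(\mathbf\Phi)=\mathcal F^X$ on which BP recovers $X_S$ exactly when $S\in\mathcal K$.*
2. *$\mathcal F\subseteq\mathcal K$, and for each $S\notin\mathcal K$ there is a probability vector $w^S$ on $V$ with $w^S(T)<1/2\le w^S(S)$ for all $T\in\mathcal K$.*

*Proof.* Necessity follows from Theorem 2 and the proof of Theorem 4.

Conversely, perturb each $w^S$ so that it is positive and $w^S(S)>1/2$, keeping the other inequalities. Apply Lemma 1, then Lemma 2 once for each $w^S$, then Lemma 3. Since $V\notin\mathcal K$, the dictionary is overcomplete, and $\mathcal R(\mathbf\Phi)=\mathcal F^X$.

The relation attached to $w^S$ gives a null vector $\mathbf x^S+O(\sigma+\eta^2)$, where $\mathbf x^S$ has entries $\pm w^S_u/2$ on the two indices of the corresponding $\mathbf s_u$. These null vectors form a basis of $\ker\mathbf\Phi$, and the $\mathbf x^S$ have disjoint supports. A combination $\mathbf x$ with coefficients $\alpha_S$ therefore satisfies, for any $T\subseteq V$,

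$$\|\mathbf x_{X_T}\|_1-\tfrac12\|\mathbf x\|_1=\sum_{S\notin\mathcal K}|\alpha_S|\big(w^S(T)-\tfrac12+O(\sigma+\eta^2)\big).$$

Take $\sigma$ and $\eta$ small. If $T\in\mathcal K$, this is negative for all $\mathbf x\ne\mathbf0$. If $T\notin\mathcal K$, it is positive when only $\alpha_T$ is nonzero. Theorem 2 concludes. □

## 5. SMALL REGIONS AND INCOHERENT DICTIONARIES

### 5.1. How large the regions must be

Small regions bring further laws. Consider a basis of three atoms with $a=\langle\boldsymbol\varphi_1,\boldsymbol\varphi_2\rangle$, $b=\langle\boldsymbol\varphi_1,\boldsymbol\varphi_3\rangle$ and $c=\langle\boldsymbol\varphi_2,\boldsymbol\varphi_3\rangle$. Then

$$\|\mathbf\Phi_{\{1,2\}}^\dagger\boldsymbol\varphi_3\|_1=\max\Big\{\frac{|b+c|}{1+a},\frac{|b-c|}{1-a}\Big\}.$$

This is below $1$ exactly when the four numbers $1+a\pm(b+c)$ and $1-a\pm(b-c)$ are positive. That condition is symmetric in $a,b,c$, so either all three pairs are recoverable or none is. Counting shows how restrictive such further laws are.

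**Lemma 4** (Number of patterns)**.** *Fix $m\geq1$ supports in $[1,N]$. As $\mathbf\Phi$ ranges over all dictionaries with $N$ atoms, the set of those that are recoverable takes at most $(C'mN^3)^{N^2}$ values, for an absolute constant $C'$.*

*Proof.* Use the $N(N-1)/2$ off-diagonal Gram entries as variables. Let $D_\Gamma=\det(\mathbf\Phi_\Gamma^T\mathbf\Phi_\Gamma)$. When $D_\Gamma>0$, Cramer's rule gives the entries of $\mathbf\Phi_\Gamma^\dagger\boldsymbol\varphi_j$ as $D_{\Gamma,j,i}/D_\Gamma$. There are at most $2mN^2$ polynomials $D_\Gamma$ and $D_{\Gamma,j,i}$, each of degree at most $N$.

Once their signs are fixed, recoverability is determined by the signs of at most $mN$ polynomials $D_\Gamma-\sum_i\pm D_{\Gamma,j,i}$. Apply Theorem 3 to both stages and multiply the bounds. □

**Theorem 8** (Number of families)**.** *The dictionaries with $N$ atoms give $2^{\Theta(N^3)}$ different families $\mathcal R(\mathbf\Phi)$.*

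*Proof.* The upper bound is Lemma 4 with $m=2^N$.

For the lower bound, let $k=\lfloor N/4\rfloor$ and choose integers $a_{ij}\in[0,2^k)$ for $i,j\in[1,k]$. Take $3k$ orthonormal atoms $\mathbf d_l,\mathbf r_i,\mathbf s_j$ and the $k$ atoms

$$\lambda\sum_{l=1}^k2^{l-1}\mathbf d_l+\lambda\sum_{i=1}^ka_{ij}\mathbf r_i+(1-\lambda2^k)\mathbf s_j+\gamma_j\mathbf e_j.$$

For small $\lambda>0$, we can choose $\gamma_j>0$ to normalize them. Complete the dictionary with orthogonal atoms. Again for small $\lambda$, the support made of $\mathbf r_i$, $\mathbf s_j$ and $(\mathbf d_l)_{l\in D}$ is recoverable exactly when $\sum_{l\in D}2^{l-1}+a_{ij}<2^k$. So $\mathcal R(\mathbf\Phi)$ determines every $a_{ij}$, and we obtain $2^{k^3}$ families. □

**Theorem 9** (Optimal region size)**.** *Let $q(n)$ be the least integer such that the equivalence of Theorem 5 holds for all $\mathcal F\ni\emptyset$ whenever the $n$ regions have at least $q(n)$ atoms each. For an absolute constant $c>0$ and all $n\ge3$,*

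$$c\,n^{-7/4}\,2^{n/2}\le q(n)\le4n\,2^{\lceil n/2\rceil}+7.$$

*Proof.* The upper bound is Theorem 5.

Let $k=\lfloor(n-1)/2\rfloor$ and $m=\binom nk$, which is of order $2^n/\sqrt n$. Consider the families made of all subsets of $V$ of size less than $k$ and an arbitrary collection of subsets of size $k$. These $2^m$ families obey both laws, with $w$ uniform. All of them are therefore realized on one partition with $N=nq(n)$.

Lemma 4 gives $m\le N^2\log_2(C'mN^3)$. By the upper bound on $q(n)$, the logarithm is $O(n)$. Hence $2^n/\sqrt n=O(n^3q(n)^2)$. □

### 5.2. Nearly orthonormal dictionaries

The dictionaries of Section 4 contain nearly parallel atoms, so one might expect incoherence to impose more structure. It does make all small supports recoverable [2]. However, among supports that share a large common part, the intersection law is again the only one, even when they differ by single atoms.

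**Theorem 10** (Universality near an orthonormal basis)**.** *Let $\mathcal F$ be any family of subsets of $V=[1,n]$ closed under intersection, and let $\delta>0$. There is a dictionary indexed by a disjoint union $[1,n+1]\cup B$, with $\|\mathbf\Phi^T\mathbf\Phi-\mathbf I\|_2\le\delta$, such that for all $S\subseteq V$ the support $B\cup S$ is recoverable if and only if $S\in\mathcal F$.*

*Proof.* For each $A\subseteq V$ outside $\mathcal F$, choose $v(A)\in[1,n+1]\setminus A$ lying in every member of $\mathcal F$ that contains $A$. If there is no such member, take $n+1$. Otherwise, their intersection belongs to $\mathcal F$ and is thus strictly larger than $A$.

Fix $a>2n/\delta$. On $\mathbb R^{n+1}$, define the linear forms

$$\Sigma(\mathbf r)=\sum_ir_i,\qquad\ell_A(\mathbf r)=\frac{r_{v(A)}}{n+a+1}-\sum_{i\in A}r_i-\frac{|A|}a\Sigma(\mathbf r).$$

For $S\subseteq V$ and $j\in[1,n+1]\setminus S$, let $\mathbf r^{S,j}=(a+|S|)\mathbf 1_{\{j\}}-\mathbf1_S$. Then $\Sigma(\mathbf r^{S,j})=a$. At this point, the first term of $\ell_A$ is less than $1$, and it is positive exactly when $j=v(A)$. The other terms add up to $0$ if $A\subseteq S$, and to at most $-1$ otherwise. So $\ell_A(\mathbf r^{S,j})>0$ exactly when $A\subseteq S$ and $j=v(A)$.

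For a small enough $\tau>0$, the function

$$\pi(\mathbf r)=\sum_A\big(|\ell_A(\mathbf r)|+\ell_A(\mathbf r)\big)-\tau\Sigma(\mathbf r)$$

is therefore negative at every $\mathbf r^{S,j}$ with $S\in\mathcal F$, and positive at $\mathbf r^{S,v(S)}$ for $S\notin\mathcal F$.

Let $\mathbf L$ be the matrix with one row $\varepsilon\ell_A$ for each $A$, and $m$ further rows equal to $\frac1m\big((1-\varepsilon\tau)\Sigma+\varepsilon\sum_A\ell_A\big)$. Let $B$ index its rows and let $\mathbf L_j$ be its $j$-th column. As $\varepsilon\to0^+$ and $m\to\infty$, we have $\|\mathbf L\|_2\to0$.

Take $\mathbf\Phi_B$ orthonormal, and set $\boldsymbol\varphi_j=\mathbf\Phi_B\mathbf L_j+\boldsymbol\psi_j$ for $j\in[1,n+1]$. Here the $\boldsymbol\psi_j$ are orthogonal to $\mathbf\Phi_B$, with squared norms $1-\|\mathbf L_j\|_2^2$ and mutual inner products $1/(a+1)$. Near the limit, these values form a positive definite Gram matrix, the atoms are independent, and $\|\mathbf\Phi^T\mathbf\Phi-\mathbf I\|_2\le\delta$.

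Let $\mathbf c$ be the coefficient vector of the projection of $\boldsymbol\psi_j$ on $(\boldsymbol\psi_i)_{i\in S}$, and let $\mathbf r=\mathbf1_{\{j\}}-\mathbf c$. In the limit, $\mathbf c\to\mathbf1_S/(a+|S|)$ and $\mathbf r\to\mathbf r^{S,j}/(a+|S|)$. The projection of $\boldsymbol\varphi_j$ on the span of $\mathbf\Phi_{B\cup S}$ is $\sum_{i\in S}c_i\boldsymbol\varphi_i+\mathbf\Phi_B\mathbf{Lr}$. Near the limit, the $c_i$ with $i\in S$ and the last $m$ entries of $\mathbf{Lr}$ are positive. Hence

$$\|\mathbf\Phi_{B\cup S}^\dagger\boldsymbol\varphi_j\|_1=\sum_{i\in S}c_i+\Sigma(\mathbf r)+\varepsilon\pi(\mathbf r)=1+\varepsilon\pi(\mathbf r).$$

By continuity and positive homogeneity, $\pi(\mathbf r)$ has the sign of $\pi(\mathbf r^{S,j})$. This proves the claim. □

## 6. CONCLUSION

Global nestedness and the spark bound of [3] come from two laws, one on intersections and one on weights. When the regions are large, these laws describe exactly which families of supports OMP can recover, and the region size we need is optimal up to a polynomial factor. Every intersection-closed pattern also appears arbitrarily close to an orthonormal basis.

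Two cases remain open. For small regions we have counted the families but not characterized them. We also do not know whether Theorem 5 still holds, with regions large enough, when the singletons are replaced by all supports of size at most $s$ for some $s\ge2$.
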